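\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Tit-For-Tat in Large Multi-rate Wireless LANs: a Sharp Threshold in the Back-off Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tit-For-Tat (TFT) has been proposed to keep a wireless LAN efficient when its users selfishly choose both their data rate and their contention window. We determine how inefficient the best TFT equilibrium can be. We use Bianchi's model with non-atomic users and convex packet error curves defined down to rate zero. The window is multiplied by $r$ after a failure, at most $m$ times. For identical users and $r=2$, the worst ratio of optimal to equilibrium throughput tends to $4/3$ as $m$ grows and idle slots become short. Adding a single user with an error-free channel can raise this ratio to order $m/\log m$, and no population does worse in order. This collapse has a sharp threshold in $r$, which we find for every idle slot length up to the packet length. For short slots the threshold is $1.2101\ldots$. Above it the worst ratio is $\Theta(m/\log m)$. Below it the worst ratio over all populations tends to $r^2/(2r-1)<1.032$. The lower bounds also hold for large finite populations.
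\end{abstract}

\section{Introduction}

\subsection{General Context}

A selfish 802.11 user can shrink its contention window (CW) to transmit more often, and can lower its data rate to lose fewer packets. Chen and Vasilakos \cite{CV} counter both moves with a TFT rule, under which all users match the smallest minimum CW and the longest packet duration that they observe. They single out the best equilibrium of the resulting game. In their simulations it is always within a factor $1.25$ of the optimum.

The rationale is that a user who lowers the common CW only creates collisions, which hurt everybody. However, exponential back-off reacts to channel errors and collisions together, so extra collisions need not silence all users equally. We therefore ask: \emph{can a user with a good channel profit from provoking the TFT punishment, and how much can the network lose as a result?}

\subsection{Related Work}

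\textit{Selfish medium access:} Unpunished CW selection can bring a network down \cite{Cagalj}. Chen and Leneutre \cite{CL} show that TFT restores an efficient equilibrium for homogeneous users without rate adaptation. Banchs et al.\ \cite{Banchs} enforce an optimal configuration by a different punishment rule, whose target disables exponential back-off.

\textit{Selfish rate adaptation:} Tan and Guttag \cite{TG} exhibit inefficient equilibria in which users lower their rate to gain channel time. They note that back-off disadvantages lossy users, but leave this effect out of their model of the basic protocol. Chaporkar, Proutiere and Radunovi\'c \cite{CPR} study how rates should react to contention and show that selfish rate selection is inefficient. For the joint game under TFT, the efficiency estimates in \cite{CV} are numerical. We know of no earlier worst-case bound for this game.

\textit{Borrowed ideas:} The incentive that we analyze is an instance of raising rivals' costs \cite{SS}. Reducing a concave trade-off to its tangent line, as in Lemma~\ref{l:tangent}, is a standard way to bound efficiency losses \cite{JT}. The special role of the collision probability $1/r$ under multiplier $r$ is familiar from fixed point analysis \cite{Kumar}.

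\subsection{Paper Overview and Contributions}

Like \cite{CV}, we treat users as non-atomic and error curves as convex. We allow rates down to zero and measure each user's throughput relative to its own best goodput. Let $a\in(0,1]$ be the ratio of the idle slot length to the packet duration. Let $\PoS(r,m,a)$ be the price of stability, that is, the worst ratio over all populations between the optimum and the \emph{best} TFT equilibrium. We prove the following.
\begin{itemize}
\item Always, $\PoS(r,m,a)\le\frac{81}{80}\,\frac{4m+1}{\ln(4m+1)}$ (Theorem~\ref{t:upper}).
\item For identical users, the worst ratio over all channels and all $m$ is an explicit function of $(r,a)$. It tends to $r^2/(2r-1)$ as $a\to0$ (Theorem~\ref{t:sym}).
\item There is an explicit threshold $r^\dagger(a)\le r^\dagger(0)=1.2101\ldots$ such that $\PoS=\Theta(m/\log m)$ for fixed $r>r^\dagger(a)$. One error-free user among otherwise identical users suffices. For $r=2$ the others may have any convex error curve with positive slope at zero (Theorem~\ref{t:collapse}).
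\item For $r<r^\dagger(a)$, $\PoS$ is bounded in $m$. For $r<r^\dagger(0)$ it tends to $r^2/(2r-1)$ as $(m,a)\to(\infty,0)$, so heterogeneity adds nothing to the worst case in that limit (Theorem~\ref{t:below}).
\end{itemize}
Theorem~\ref{t:finite} transfers the lower bounds to large finite populations with integer windows.

\section{System Model}

There are $n$ saturated users. As under the TFT rule of \cite{CV}, all packets have the same duration $T$ and all users have the same minimum CW $W$. An idle slot lasts $aT$, where $0<a\le1$.\footnote{Idle time is dropped from the throughput formula of \cite{CV}. We keep it, since it is what makes very large windows inefficient.} After $l$ consecutive failures the window is $r^{\min(l,m)}W$, where $r>1$ and $m\ge1$. The 802.11 standard and \cite{CV} use $r=2$.

\begin{definition}
A \emph{channel} is a continuous convex function $\eps:[0,\bar R]\to[0,1]$ with $\bar R>0$ and $\eps(0)=0$. It gives the packet error probability at each data rate. Its goodput is $G(R)=R(1-\eps(R))$, with maximum $G^{\max}$. The channel is \emph{clean} if $\eps\equiv0$, and \emph{rough} if $\eps'(0+)>0$.
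\end{definition}

For example, the Rayleigh outage curve $1-\exp(-(2^R-1)/\mathrm{SNR})$ on $[0,\log_2\mathrm{SNR}]$ is a rough channel for every $\mathrm{SNR}>1$.

Put
\[
D(q)=\sum_{l\ge0}r^{\min(l,m)}q^l,\qquad B(q)=(1-q)D(q)=1+\Big(1-\frac1r\Big)\sum_{l=1}^m(rq)^l .
\]
Thus $1\le B\le r^m$ on $[0,1]$. In the decoupled model \cite{Bianchi,CV}, the attempt probability, failure probability and throughput of user $i$ satisfy
\begin{equation}\label{e:finite}
\tau_i=\frac{2}{1+WB(q_i)},\qquad 1-q_i=(1-\eps_i(R_i))\prod_{j\ne i}(1-\tau_j),\qquad
S_i=\frac{\tau_i(1-q_i)R_i}{1-(1-a)\prod_j(1-\tau_j)}.
\end{equation}
We will need the two elasticities
\[
\beta(q)=\frac{qB'(q)}{B(q)},\qquad \kappa(q)=\frac{(1-q)D'(q)}{D(q)}=1+\frac{(1-q)B'(q)}{B(q)} .
\]
For $q<1/r$, the uncapped versions of $B$ and $\kappa$ are $B_\infty(q)=(1-q)/(1-rq)$ and $\kappa_\infty(q)=r(1-q)/(1-rq)$.

\begin{lemma}\label{l:B}
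Fix $r>1$.
\begin{enumerate}
\item[(a)] $\beta$ is nondecreasing, $\beta\le m$, and $\kappa(q)\ge1+(1-q)\beta(q)$.
\item[(b)] $\kappa\le\kappa_\infty$ on $[0,1/r)$. For each $q_0<1/r$, $B\to B_\infty$ with all derivatives uniformly on $[0,q_0]$ as $m\to\infty$, and $\kappa$ is increasing on $[0,q_0]$ for large $m$.
\item[(c)] $\lim_{m}\beta(q)$ tends to infinity as $q\uparrow1/r$. For fixed $q>1/r$, $\beta(q)/m\to1$. There is $\theta_r>0$ such that $\beta(q)\ge\theta_rm$ whenever $m\ge20$ and $rq\ge1-10/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\beta(q)$ is the mean of the distribution on $\{0,\dots,m\}$ whose weights are the terms of $B(q)$. Its derivative in $\ln q$ is the variance. This gives (a).

The power series $(1-rq)D(q)$ has nonpositive coefficients apart from its constant term. It is therefore nonincreasing, which gives $\kappa\le\kappa_\infty$. The rest of (b) holds because $B$ is a partial sum of the series of $B_\infty$ and $\kappa_\infty'>0$.

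For $q<1/r$ the limit of $\beta(q)$ is $(r-1)q/((1-q)(1-rq))$. For $q>1/r$ the weights grow geometrically, so $\beta(q)=m-O(1)$. At $rq=1-10/m$ with $m\ge20$, all weights lie in $[(1-1/r)e^{-20},1]$, so we may take $\theta_r=(1-1/r)e^{-20}/2$.
\end{proof}

\section{Game Formulation}

\subsection{User Utility in a Large Network}

A \emph{population} is a finite list of channels $\eps_k$, called types, with masses $\mu_k\ge0$ summing to one. A type of mass zero stands for a vanishing fraction of the users, such as a single user. It does not affect the load, but it can still trigger TFT.

Let $n\to\infty$ with $2n/W\to\lambda$. The \emph{load} is $U=\lim\sum_i\tau_i$. Throughout, we write
\[
P=e^{-U},\qquad p=1-P,\qquad y=1-\eps(R),\qquad q=1-Py,
\]
so $p$ is the collision probability. In this limit \eqref{e:finite} becomes
\begin{equation}\label{e:limit}
U=\lambda\sum_k\frac{\mu_k}{B(q_k)},\qquad nS_k=\frac{\lambda\,G_k(R_k)}{B(q_k)(e^U-1+a)} .
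\end{equation}
We take \eqref{e:limit} as the definition of the non-atomic game. Section~\ref{s:finite} relates it to \eqref{e:finite}.

A non-atomic user regards $U$ as fixed when choosing its rate. A \emph{best response at load $U$} is therefore a maximizer of $G(R)/B(q)$, or equivalently of $R/D(q)$. A \emph{rate equilibrium} is a solution of \eqref{e:limit} in which all rates are best responses. By Lemma~\ref{l:br} below, there is exactly one for each $\lambda$, and its load increases continuously from $0$ to $\infty$ with $\lambda$. We can thus use $U$ in place of the common window, a larger $U$ meaning a smaller $W$.

A clean user attempts more often than a user with channel success probability $y$, by the factor
\begin{equation}\label{e:J}
J(U,y)=\frac{B(1-Py)}{B(1-P)}=\exp\int_y^1\big(\kappa(1-Pt)-1\big)\frac{dt}{t}\ \ge1 .
\end{equation}
We call $J$ the \emph{handicap}. Let $J_k(U)$ be its value at the best response of type $k$, and set
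\[
h_a(U)=\frac{U}{e^U-1+a},\qquad H(U)=\frac{h_a(U)}{\sum_k\mu_k/J_k(U)},\qquad
g_k(U)=\max_R\frac{G_k(R)}{G_k^{\max}J(U,1-\eps_k(R))}\le1 .
\]
Eliminating $\lambda$ from \eqref{e:limit}, the normalized payoff $nS_k/G_k^{\max}$ equals
\[
\Pi_k(U)=H(U)\,g_k(U).
\]
In particular, $H$ is the payoff of a clean user.

\subsection{TFT Equilibria and Their Efficiency}

Under TFT, a user who raises its window is not followed and loses, whereas a user who lowers it is followed by all. We adopt the resulting characterization of equilibria \cite[Theorem~6]{CV} as a definition.

\begin{definition}
A load $U>0$ is a \emph{TFT equilibrium} if $\Pi_k(U')\le\Pi_k(U)$ for all $U'\ge U$ and all types $k$.
\end{definition}

Welfare is $V(U)=\sum_k\mu_k\Pi_k(U)$. When all $G_k^{\max}$ are equal, this is the total throughput up to a constant factor. Note that
\begin{equation}\label{e:mean}
V(U)=h_a(U)\times\big(\text{a weighted mean of the ratios }G_k(R_k)/G_k^{\max}\big).
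\end{equation}
The weights are the attempt rates, and the same identity holds for arbitrary rates and windows. Hence the optimum is $h_a^*=\max_Uh_a(U)$. The \emph{price} of a population is $h_a^*$ divided by the largest welfare of a TFT equilibrium, and $\PoS(r,m,a)$ is the supremum of the price over all populations.

The derivative of $h_a$ has the sign of $e^U(1-U)-1+a$. So $h_a$ increases up to a point of $(0,1]$ and then decreases, and $h_a^*\ge h_a(1)\ge1/e$. The function $h_0(U)=U/(e^U-1)$ is decreasing and convex, with supremum $h_0^*=1$. We also have
\begin{equation}\label{e:h}
h_a(U)\le h_0(U)\le(1+U)e^{-U},\qquad h_a/h_0\text{ is increasing},\qquad \lim_{a\to0}h_a(\sqrt a)=1 .
\end{equation}

Let $U_r=\ln\frac r{r-1}$ be the load at which $p=1/r$, and write $c=c(U)=e^{U-U_r}$. For $y>c$, Lemma~\ref{l:B}(b) and \eqref{e:J} give
\begin{equation}\label{e:inf}
\kappa(1-Py)\le\kappa_\infty(1-Py)=\frac y{y-c},\qquad J(U,y)\le J_\infty(U,y):=\frac{y(1-c)}{y-c}.
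\end{equation}

\begin{definition}
For $0\le a\le1$, let $U^\dagger(a)$ be the solution of $h_a(U)=h_a^*/e$ on the decreasing branch of $h_a$. The \emph{critical multiplier} is $r^\dagger(a)=1/(1-e^{-U^\dagger(a)})$.
\end{definition}

Thus $r>r^\dagger(a)$ if and only if $U_r<U^\dagger(a)$. Numerically, $U^\dagger(0)\approx1.751$ and $r^\dagger(0)=1.2101\ldots$. By \eqref{e:h}, $h_a/h_a^*\ge h_0$ on the decreasing branch, so $h_a^*/e\le h_0(U^\dagger(a))\le1/e$. Hence $U^\dagger(a)\ge U^\dagger(0)$, and $U^\dagger(a)\to U^\dagger(0)$ as $a\to0$.

\section{Analysis of the Lower-level Rate Adaptation Game}

\subsection{Best Responses}

\begin{lemma}\label{l:br}
For every channel the best response is unique and continuous in $U$, and its failure probability $q$ is nondecreasing in $U$. For each $\lambda>0$ there is a unique rate equilibrium, and $\lambda\mapsto U$ is an increasing homeomorphism of $(0,\infty)$.
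\end{lemma}

\begin{proof}
Two distinct maximizers of $R/D(q)$ would have different values of $q$. As $\eps$ is convex and $D$ is increasing and strictly convex, their midpoint would be strictly better. This proves uniqueness, and continuity follows by compactness.

Let $\rho(y)=\max\{R:\eps(R)\le1-y\}$. This function is concave and nonincreasing, so $\ell(x)=\ln\rho(e^x)$ is concave on $x\le0$. At the best response, $\xi=\ln(1-q)$ is the unique maximizer of $\ell(\xi+U)-\ln D(1-e^\xi)$ over $\xi\le-U$. Suppose that $U_1<U_2$ have maximizers $\xi_1<\xi_2$. Both are then feasible at both loads, and concavity gives
\[
\ell(\xi_1+U_2)+\ell(\xi_2+U_1)\ge\ell(\xi_1+U_1)+\ell(\xi_2+U_2).
\]
This contradicts uniqueness, so $q$ is nondecreasing.

Consequently $Z(U)=\sum_k\mu_k/B(q_k(U))$ is continuous and nonincreasing, with values in $[r^{-m},1]$. The load equation reads $\lambda=U/Z(U)$, which proves the last claim.
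\end{proof}

In the rest of this section, $R$, $y$, $q$, $\kappa=\kappa(q)$ and $J$ refer to the best response at load $U$. They do not depend on $a$.

\begin{lemma}\label{l:tangent}
\begin{enumerate}
\item[(a)] $G(R)/G^{\max}\ge4\kappa/(1+\kappa)^2$.
\item[(b)] $\kappa(1-y)\le y$, or equivalently $(q-p)D'(q)\le D(q)$. In particular $y\ge1/2$.
\item[(c)] If the best responses of one channel at two loads have $y_2<y_1$, then $y_1/y_2<\kappa_1/\kappa_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R'$ be any rate and $y'=1-\eps(R')$. By convexity, the rate $R+t(R'-R)$ has success probability at least $y+t(y'-y)$. Hence
\[
t\mapsto\frac{R+t(R'-R)}{D\big(1-P(y+t(y'-y))\big)}
\]
is maximized over $[0,1)$ at $t=0$. Its logarithmic derivative there is nonpositive, that is,
\begin{equation}\label{e:tangent}
\frac{R'}R-1\le\kappa\Big(1-\frac{y'}y\Big).
\end{equation}
With $w=y'/y$ we get $G(R')/G(R)\le w(1+\kappa-\kappa w)\le(1+\kappa)^2/(4\kappa)$, which is (a). Taking $R'=0$ gives (b). For (c), apply \eqref{e:tangent} at each of the two best responses, with the other as competitor:
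\[
0<\frac{R_2\kappa_2}{y_2}(y_1-y_2)\le R_2-R_1\le\frac{R_1\kappa_1}{y_1}(y_1-y_2).
\]
Thus $R_2>R_1$ and $\kappa_2/y_2<\kappa_1/y_1$.
\end{proof}

\subsection{Goodput Loss}

\begin{lemma}\label{l:loss}
\begin{enumerate}
\item[(a)] If $U<U_r$, then $G(R)/G^{\max}\ge1-c^2$.
\item[(b)] For each rough channel there is a constant $C$, depending only on the channel, such that $\beta(p)\ge b\ge1$ implies
\[
h_a(U)\,\frac{G(R)}{G^{\max}}\le C\,\frac{1+\min(U,\ln b)}{b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\kappa\le(1+c)/(1-c)$. This follows from Lemma~\ref{l:tangent}(b) if $y\le(1+c)/2$, and from \eqref{e:inf} otherwise. Now use Lemma~\ref{l:tangent}(a), whose right side decreases for $\kappa\ge1$.

(b) Let $\gamma=\eps'(0+)$ and $C=\max\{1,1/(\gamma G^{\max})\}$. Lemma~\ref{l:B}(a) gives $\kappa\ge Py\beta(p)$. By convexity and Lemma~\ref{l:tangent}(b),
\begin{equation}\label{e:small}
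\gamma G(R)\le\gamma R\le\eps(R)\le y/\kappa\le e^U/\beta(p).
\end{equation}
For $U\le\ln b$, combine this with \eqref{e:h}. For $U\ge\ln b$, \eqref{e:h} alone gives $h_a(U)\le(1+\ln b)/b$.
\end{proof}

\subsection{The Handicap}

For large $m$, the handicap of a rough channel is below $2$ at any fixed load under $U_r$, and reaches $e$ in the limit at any fixed load over $U_r$. This jump is the source of the threshold.

\begin{lemma}\label{l:handicap}
\begin{enumerate}
\item[(a)] If $p\ge1/2$, then $J\le e$.
\item[(b)] If $m(1-rp)\ge10$, then $1-rq\ge\frac25(1-rp)$ and $J\le2.51$.
\item[(c)] Fix $U_1<U_r$. As $m\to\infty$, uniformly over channels and $U\le U_1$, we have $y\ge(1+c)/2-o(1)$ and $J\le1+c+o(1)$.
\item[(d)] For a fixed rough channel and a fixed $U>U_r$, $\liminf_{m\to\infty}J\ge e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\beta=\beta(q)$. Since $q\ge1/2$, we have $D'(q)/D(q)=1/(1-q)+\beta/q\ge(1+\beta)/q$. Lemma~\ref{l:tangent}(b) then gives $q/p\le1+1/\beta$. By monotonicity of the elasticity, $\ln J\le\beta\ln(q/p)\le1$.

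(b) The function $F(x)=D(x)-(x-p)D'(x)$ is nonincreasing on $[p,1)$, and $F(q)\ge0$. Define $x$ and $z=rx$ by $1-z=\frac25(1-rp)$. Then $r(x-p)=\frac32(1-z)$ and $t:=m(1-z)\ge4$. We have $D(x)\le1/(1-z)$ and
\[
D'(x)\ge r\sum_{l=1}^mlz^{l-1}=r\,\frac{1-z^m(1+t)}{(1-z)^2}\ge\frac{0.9\,r}{(1-z)^2},
\]
because $z^m(1+t)\le(1+t)e^{-t}\le5e^{-4}$. So $F(x)<0$, and $q<x$. Finally $D(p)\ge(1-e^{-10})/(1-rp)$, and therefore
\[
J\le\frac{D(q)}{D(p)}\le\frac{2.5}{1-e^{-10}}<2.51 .
\]

(c) By (b), $q$ stays in a compact subset of $[0,1/r)$ for large $m$. Hence $\kappa=y/(y-c)+o(1)$ uniformly. Lemma~\ref{l:tangent}(b) gives $1-y\le y-c+o(1)$, which is the first claim. The second follows from \eqref{e:inf}, since $J_\infty$ decreases in $y$ and equals $1+c$ at $y=(1+c)/2$.

(d) Here $\beta(p)/m\to1$, so $R\to0$ and $\eps(R)\to0$ by \eqref{e:small}. Taking $R'=2R$ in \eqref{e:tangent} gives $y\le\kappa(\eps(2R)-\eps(R))$. Roughness gives $\eps(2R)-\eps(R)\sim\eps(R)$, and $\beta\le m$ gives $\kappa\le1+mP/p$. Hence $\liminf mP\eps(R)/p\ge1$. It remains to note that
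\[
\ln J\ge\beta(p)\ln\frac qp=\beta(p)\ln\Big(1+\frac{P\eps(R)}p\Big).\qedhere
\]
\end{proof}

\section{Efficiency of the Higher-level Medium Access Game}

\subsection{A Bound for All Populations}

\begin{theorem}\label{t:upper}
Let $r>1$, $m\ge1$, $0<a\le1$ and $\widehat U=\ln(4m+1)$. In every population, $\widehat U$ is a TFT equilibrium and
\begin{equation}\label{e:Vhat}
V(\widehat U)\ge\frac{80}{81}\,\frac{\ln(4m+1)}{4m+1}.
\end{equation}
There is a least TFT equilibrium, and every type weakly prefers it to all the others. In particular,
\[
\PoS(r,m,a)\le\frac{81}{80}\,\frac{4m+1}{\ln(4m+1)} .
\]
\end{theorem}

\begin{proof}
Write $s=1-q$. At loads $U\ge\widehat U$ we have $s\le1/(4m+1)$, so $ms/q\le1/4$. Since $B$ has degree $m$ and nonnegative coefficients, $0\le sB'/B\le1/4$ and $0\le s^2B''/B\le1/16$ on this range of $s$. Thus $1\le\kappa\le5/4$, and
\[
\Big|\frac{d\kappa}{d\ln s}\Big|=\Big|\frac{sB'}B-\frac{s^2B''}B+\Big(\frac{sB'}B\Big)^2\Big|\le\frac5{16}.
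\]
Take $\widehat U\le U_1<U_2$ and the two best responses of one type. Put $L=\ln(s_1/s_2)$, which is nonnegative by Lemma~\ref{l:br}. Lemma~\ref{l:tangent}(c) gives
\[
L=U_2-U_1+\ln(y_1/y_2)\le U_2-U_1+|\ln\kappa_1-\ln\kappa_2|\le U_2-U_1+\tfrac5{16}L .
\]
Hence $\ln B(q_2)-\ln B(q_1)\le L/4\le\frac4{11}(U_2-U_1)$. On the other hand, for $U\ge\widehat U$,
\[
-(\ln h_a)'(U)\ge1-\frac1U\ge1-\frac1{\ln5}>\frac4{11}.
\]
So $h_a(U)B(q_k(U))$ is nonincreasing on $[\widehat U,\infty)$ for each $k$. The same is then true of $h_a/Z$, with $Z$ as in Lemma~\ref{l:br}. Now
\[
\Pi_k(U)=\frac{h_a(U)}{Z(U)}\max_R\frac{G_k(R)/G_k^{\max}}{B(1-P(1-\eps_k(R)))},
\]
and the maximum is also nonincreasing in $U$. Thus $\widehat U$ is a TFT equilibrium. Inequality \eqref{e:Vhat} follows from \eqref{e:mean} and Lemma~\ref{l:tangent}(a) with $\kappa\le5/4$.

The set of equilibria is closed in $(0,\infty)$ by continuity. It is bounded away from zero, because $0<\Pi_k\le r^mh_a$ and $h_a(0+)=0$. It therefore has a least element, which every type weakly prefers to all larger loads by definition.
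\end{proof}

The least equilibrium is the refined equilibrium of \cite{CV}.

\subsection{Identical Users}

\begin{theorem}\label{t:sym}
For every $m$, the price of a population with a single type is at most
\[
\pi(r,a)=\frac{h_a^*}{\displaystyle\max_{0<U<U_r}h_a(U)\big(1-e^{2(U-U_r)}\big)} .
\]
For the channel $\eps(R)=R$ on $[0,1]$, the price tends to $\pi(r,a)$ as $m\to\infty$. As $(m,a)\to(\infty,0)$, both this price and $\pi(r,a)$ tend to $r^2/(2r-1)$, which is $4/3$ for $r=2$.
\end{theorem}

\begin{proof}
With one type, $V=\Pi=h_aG(R)/G^{\max}$, and a global maximizer of $V$ is a TFT equilibrium. The upper bound is then Lemma~\ref{l:loss}(a).

For the linear channel, $V=4h_ay(1-y)$. Let $\eta>0$. By Lemmas~\ref{l:B}(a,c) and \ref{l:loss}(b), there is $U_1<U_r$ such that $V\le\eta$ on $[U_1,\infty)$ for all large $m$. On $(0,U_1]$, Lemma~\ref{l:handicap}(c) gives $V\le h_a(1-c^2)+o(1)$. Both estimates are uniform in $a$. Hence $\max V$ tends to the denominator of $\pi(r,a)$, uniformly in $a$. By \eqref{e:h}, as $a\to0$ this denominator tends to $1-(1-1/r)^2=(2r-1)/r^2$, and $h_a^*\to1$.
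\end{proof}

\subsection{Above the Threshold: One Clean User Suffices}

\begin{theorem}\label{t:collapse}
Fix $a\in(0,1]$. Consider a population with a channel $\eps$ of mass one and a clean channel of mass zero, where either
\begin{enumerate}
\item[(i)] $r=2$ and $\eps$ is any fixed rough channel, or
\item[(ii)] $r>r^\dagger(a)$ and $\eps(R)=R$ on $[0,\delta]$, with $\delta>0$ fixed and sufficiently small in terms of $r$ and $a$.
\end{enumerate}
There are constants $C',\alpha>0$ such that, for all large $m$, every TFT equilibrium $U$ satisfies
\[
V(U)\le C'\,\frac{\ln m}m\qquad\text{and}\qquad U\ge\alpha\ln m .
\]
In particular, the collision probability tends to one and the payoff of the clean user tends to zero. Moreover, $\PoS(r,m,a)=\Theta(m/\log m)$ for every fixed $r>r^\dagger(a)$.
\end{theorem}

\begin{proof}
The clean user earns $H=h_aJ$, and the others earn $V=h_aG(R)/G^{\max}$. Let $\mathcal L_m=\{U>0:m(1-rp)\ge10\}$, a subset of $(0,U_r)$. We first show that
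\begin{equation}\label{e:gap}
\limsup_{m\to\infty}\ \sup_{\mathcal L_m}H<e\,h_a(U_r).
\end{equation}
Choose $U_1<U_r$ with $2.51\max_{[U_1,U_r]}h_a<e\,h_a(U_r)$. Lemma~\ref{l:handicap}(b) handles the loads in $\mathcal L_m$ above $U_1$. It remains to treat $U\le U_1$.

In case (i), $U_r=\ln2$ and $c=e^U/2$. By \eqref{e:h}, $h_a(U)\le h_0(U)h_a(\ln2)/\ln2$. Also
\[
(1+c)h_0(U)=\tfrac12U+\tfrac32h_0(U)\le\tfrac12\ln2+\tfrac32<1.85<e\ln2 .
\]
Lemma~\ref{l:handicap}(c) now gives \eqref{e:gap}.

In case (ii), we have $\max_{(0,U_r]}h_a<e\,h_a(U_r)$. This is clear if $U_r$ lies on the increasing branch of $h_a$, and otherwise it follows from $U_r<U^\dagger(a)$. Put $c_1=c(U_1)$ and take $\delta<1-c_1$. Since $y\ge1-\delta$, \eqref{e:inf} gives $J\le(1-c_1)/(1-c_1-\delta)$ for $U\le U_1$. So \eqref{e:gap} holds when $\delta$ is small.

By continuity, there is a fixed $U_+>U_r$ such that $e\,h_a(U_+)$ exceeds the left side of \eqref{e:gap}. Lemma~\ref{l:handicap}(d) gives $\liminf H(U_+)\ge e\,h_a(U_+)$. For large $m$, the clean user therefore gains by moving the network from any load in $\mathcal L_m$ to $U_+$.

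It follows that every TFT equilibrium $U$ has $rp>1-10/m$. By Lemmas~\ref{l:B}(c) and \ref{l:loss}(b),
\begin{equation}\label{e:Vsmall}
V(U)\le C\,\frac{1+\min(U,\ln(\theta_rm))}{\theta_rm}.
\end{equation}
This is the first inequality. For the second we may assume $U\le\widehat U$. The equilibrium condition then gives $V(U)\ge V(\widehat U)$, and comparing \eqref{e:Vhat} with \eqref{e:Vsmall} yields $U\ge\alpha\ln m$. By Lemma~\ref{l:handicap}(a), $H(U)\le e\,h_a(U)\to0$. The matching upper bound on $\PoS$ is Theorem~\ref{t:upper}.
\end{proof}

The collapse thus has two steps. First the clean user pushes the collision probability past $1/r$, where its rivals are most handicapped. There the rivals use very low rates to avoid back-off. They then prefer to shrink the window further, until almost everyone sits at the last back-off stage and higher rates pay again. The normalization of $V$ plays no role here, since the clean user can be given the same $G^{\max}$ as the others.

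\subsection{Below the Threshold}

We show that the favorite load of a clean user is a TFT equilibrium, whether or not such a user is present.

\begin{lemma}\label{l:favorite}
Let $U^\dagger(0)\le U_1<U_r$. There is $m_0=m_0(r,U_1)$ such that, for all $m\ge m_0$, all $a\in(0,1]$ with $U^\dagger(a)\le U_1$, and all populations, every maximizer $\bar U$ of $H$ satisfies $\bar U\le U_1$ and is a TFT equilibrium.
\end{lemma}

\begin{proof}
Since $h_a\le H\le r^mh_a$, a maximizer exists and $H(\bar U)\ge h_a^*$. For $U>U_1$ we have $p>1/2$, so Lemma~\ref{l:handicap}(a) gives $H(U)\le e\,h_a(U)<h_a^*$. Hence $\bar U\le U_1$.

\emph{Large deviations.} Put $c_1=c(U_1)$ and $g_0=(1-c_1^2)/2.51$. For large $m$, Lemmas~\ref{l:loss}(a) and \ref{l:handicap}(b) give $\Pi_k(\bar U)\ge g_0h_a^*\ge g_0/e$. Fix $U_2>U_1$ with $e\,h_0(U_2)\le g_0/e$. Then $\Pi_k(U)\le H(U)\le\Pi_k(\bar U)$ for all $U\ge U_2$.

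\emph{Moderate deviations.} Since $\bar U$ maximizes $H$, it suffices to prove $g_k(U)\le g_k(\bar U)$ for $U\in[\bar U,U_2]$. Fix $y_1\in(c_1,1)$ and put
\[
q_1=1-e^{-U_1}y_1<\frac1r,\qquad K=\max\Big\{\kappa_\infty(q_1),\frac{y_1}{1-y_1}\Big\},\qquad s_2=\tfrac12e^{-U_2}.
\]
Choose $q_2\in(q_1,1/r)$ with $s_2\lim_m\beta(q_2)>K$. By Lemma~\ref{l:B}, for large $m$ the function $\kappa$ is increasing on $[0,q_2]$ and exceeds $K$ on $[q_2,1-s_2]$.

Let $y\ge1/2$ be the success probability of the best response of type $k$ at $U$, and let $\bar P=e^{-\bar U}$. We claim that
\[
\kappa(1-Pt)\ge\kappa(1-\bar Pt)\qquad\text{for all }t\in[y,1].
\]
If $1-Pt\le q_2$, this follows from monotonicity. Otherwise both $1-Pt$ and $1-Py$ lie in $[q_2,1-s_2]$, so $\kappa>K$ at both points. Lemma~\ref{l:tangent}(b) then forces $y>y_1$. Hence $1-\bar Pt\le q_1$ and $\kappa(1-\bar Pt)\le K$, which proves the claim.

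By \eqref{e:J}, $J(U,y)\ge J(\bar U,y)$. Using the same rate at $\bar U$ gives $g_k(\bar U)\ge g_k(U)$. All requirements on $m$ depended only on $r$ and $U_1$.
\end{proof}

\begin{theorem}\label{t:below}
\begin{enumerate}
\item[(i)] If $0<a\le1$ and $1<r<r^\dagger(a)$, then $\sup_m\PoS(r,m,a)<\infty$.
\item[(ii)] If $1<r<r^\dagger(0)$, then
\[
\lim_{(m,a)\to(\infty,0)}\PoS(r,m,a)=\frac{r^2}{2r-1}<1.032 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $U_1=U^\dagger(a)$ in Lemma~\ref{l:favorite}. Its proof gives $V(\bar U)\ge g_0h_a^*$ for $m\ge m_0$. Theorem~\ref{t:upper} covers $m<m_0$.

In (ii), the lower bound is Theorem~\ref{t:sym}. For the upper bound, fix $U_1\in(U^\dagger(0),U_r)$ and $\eta\in(0,U_1)$. Take $m$ large and $a$ small, so that Lemma~\ref{l:favorite} applies and $U':=\sqrt a<\eta$. We show that eventually $\bar U<\eta$, uniformly over populations.

By Lemmas~\ref{l:handicap}(b) and \ref{l:B}(b), all best responses at loads up to $U_1$ have $q$ in a fixed interval $[0,q_0]\subset[0,1/r)$, on which $\kappa$ is increasing. Let $U\in[\eta,U_1]$, and let $y$ and $y'$ belong to the best responses of one type at $U$ and $U'$. If $y<y'$, then $q>q'$, whereas Lemma~\ref{l:tangent}(c) gives $\kappa(q')>\kappa(q)$. So $y'\le y$. By \eqref{e:J},
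\[
J(U',y')\ge J(U',y)\ge J(0,y).
\]
Put $c_0=1-1/r$. Lemmas~\ref{l:B}(b) and \ref{l:handicap}(c) now give, uniformly,
\[
\frac{J(U,y)}{J(U',y')}\le\frac{(1-c)(y-c_0)}{(1-c_0)(y-c)}+o(1)\le\frac{1+c-2c_0}{1-c_0}+o(1)=1+(r-1)(e^U-1)+o(1).
\]
The second step uses that the fraction decreases in $y$. As this bound holds for every type,
\[
\frac{H(U)}{H(U')}\le\frac{h_0(U)+(r-1)U+o(1)}{h_a(\sqrt a)} .
\]
The function $h_0(U)+(r-1)U$ is convex. It equals $1$ at $0$ and $2h_0(U_r)<2/e$ at $U_r$, so its maximum on $[\eta,U_1]$ is below $1$. Since $h_a(\sqrt a)\to1$, eventually $H<H(U')$ on $[\eta,U_1]$, and so $\bar U<\eta$.

As $\bar U$ is a TFT equilibrium, \eqref{e:mean} and Lemma~\ref{l:loss}(a) give
\[
V(\bar U)\ge V(\eta)\ge h_a(\eta)\big(1-c(\eta)^2\big).
\]
Let $(m,a)\to(\infty,0)$ and then $\eta\to0$. The right side tends to $(2r-1)/r^2$.
\end{proof}

\subsection{Finite Populations}\label{s:finite}

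Fix $r$, $m$, $a$ and a population. Consider networks of $n$ users in which every type is present and the fraction of type $k$ tends to $\mu_k$. For each integer $W\ge1$ and each rate vector, fix any solution of \eqref{e:finite}; one exists by Brouwer's theorem.

A \emph{rate selection} assigns a rate vector to each $(n,W)$. It is \emph{admissible} if the largest gain in $nS_i$ from a unilateral change of rate tends to zero, uniformly for $W/n$ in compact subsets of $(0,\infty)$. Any selection of exact Nash equilibria is admissible. The estimates below show that the non-atomic equilibrium rates are admissible too. Given a selection, $W$ is a TFT equilibrium if no user has a higher throughput at a smaller common window.

\begin{theorem}\label{t:finite}
Let $V^*$ be the largest welfare of a TFT equilibrium of the non-atomic game. For every admissible selection and every sequence $W_n$ of TFT equilibria,
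\[
\limsup_{n\to\infty}\sum_i\frac{S_i}{G_i^{\max}}\le V^* .
\]
The optimal value of this sum has lower limit at least $h_a^*$.
\end{theorem}

\begin{proof}
First let $W_n$ be any sequence with $2n/W_n\to\lambda\in(0,\infty)$, and put $U_n=\sum_i\tau_i$. All $\tau_i$ are of order $1/n$, so uniformly over rate vectors,
\[
U_n=\frac2{W_n}\sum_i\frac1{B(1-e^{-U_n}y_i)}+O(1/n),\qquad
nS_i=\frac{\lambda\,G_i(R_i)}{B(1-e^{-U_n}y_i)(e^{U_n}-1+a)}+o(1).
\]
The sum in the first equation is nonincreasing in $U_n$, and a single user contributes $O(1/n)$ to the right side. A unilateral change of rate therefore moves $U_n$ by $O(1/n)$.

Along any subsequence with $U_n\to U$, admissibility makes every selected rate an $o(1)$-maximizer of the best-response problem at $U$. By uniqueness and compactness, the rates converge to the best responses, uniformly over users. Hence $U$ is the load $U(\lambda)$ of the unique rate equilibrium, and the normalized payoff of each user of type $k$ tends to $\Pi_k(U(\lambda))$.

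Now let the $W_n$ be TFT equilibria, and pass to a subsequence with $2n/W_n\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, comparison with the windows $\lfloor2n/\lambda'\rfloor$ for $\lambda'>\lambda$ shows that $U(\lambda)$ is a TFT equilibrium. The welfare then tends to $V(U(\lambda))\le V^*$. If $\lambda$ is $0$ or $\infty$, then $U_n$ tends to $0$ or $\infty$, because $1\le B\le r^m$. In both cases
\[
\sum_i\frac{S_i}{G_i^{\max}}\le\frac1a\sum_i\tau_i\prod_{j\ne i}(1-\tau_j)\le\frac{U_ne^{1-U_n}}a\to0 .
\]
For the last claim, let every user maximize its goodput, and choose $\lambda$ so that the limiting load maximizes $h_a$.
\end{proof}

\section{Numerical Illustration}

The collapse is asymptotic in $m$, but the incentive behind it is present at the standard values $r=2$ and $m=6$. Take $a=0.01$ and $\eps(R)=R$ on $[0,1/5]$. With $z=2q$,
\[
3B-(1-q)B'=2-\tfrac12z^2-z^3-\tfrac32z^4-2z^5+\tfrac92z^6>0,
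\]
where we used $z^l\le\frac l6z^6+1-\frac l6$. Thus $\kappa<4$. The logarithmic derivative of $R/D(q)$ is $1/R-\kappa/(1-R)>0$, so these users always choose $R=1/5$ and earn $h_a(U)$. On their own, their best equilibrium is exactly optimal, with $p\approx0.13$ and $V\approx0.874$. Direct evaluation gives the following payoffs once a clean user is added.

\begin{center}
\begin{tabular}{|l|ccccc|}
\hline
Collision probability $p$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\
\hline
Lossy users, $h_a$ & 0.870 & 0.858 & 0.813 & 0.755 & 0.686\\
Handicap $J$ & 1.437 & 1.582 & 1.728 & 1.797 & 1.739\\
Clean user, $H$ & 1.250 & 1.357 & 1.405 & 1.357 & 1.194\\
\hline
\end{tabular}
\end{center}

The clean user prefers a collision probability near $0.3$, more than twice the optimal one, at a cost of about $7\%$ to everybody else.

\section{Conclusion}

With convex error curves and non-atomic users, TFT keeps identical users within a factor of the optimum that does not depend on $m$. For heterogeneous users the outcome depends on the back-off multiplier: the worst-case price is bounded for $r<r^\dagger(a)$ and has order $m/\log m$ for $r>r^\dagger(a)$. Binary exponential back-off lies well inside the second range. This does not conflict with the simulations of \cite{CV}, since the collapse needs many back-off stages and our examples use error curves with positive slope at zero.

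We have not settled the case $r=r^\dagger(a)$ or the constant in $\Theta(m/\log m)$, and our upper bounds are proved only for the non-atomic game.

\end{document}
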